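\documentclass[12pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\setlist{noitemsep}

\begin{document}

\title{Purification in Finite Action Evidence Games\\ with Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A purifiable truthful equilibrium of an evidence game is a limit of truth-leaning equilibria as private shocks to the receiver's payoff vanish. \citet{jiang22} proves existence and a characterization for two states and increasing differences. We extend both to any finite number of states, under an ordering condition on payoffs that covers Jiang's model and all strictly concave payoffs. The shocks may depend on the state, and the characterization applies to limits along monotone disturbances. State dependence cannot be avoided: with state-independent shocks, existence fails in a strictly concave game with four states and four actions. For generic ordered payoffs, we then show that the truth-leaning refinement need not be assumed. Exactly one outcome survives all small independent disturbances of both players' payoffs, and it is receiver optimal. Finally, when there are no duplicate actions, a weak form of single-peakedness is necessary and sufficient for every evidence structure to have a purifiable truthful equilibrium in which the receiver does not randomize.

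\medskip
\noindent\textsc{JEL Codes:} C72, D82, D83
\end{abstract}

\section{Introduction}

A firm applying for a credit rating decides which records to show the rating agency. It can withhold a record but cannot forge one, and it wants the highest of finitely many grades. Situations of this kind are modeled as evidence games between a sender (the firm) and a receiver (the agency). They typically have many equilibria. \citet{hkp} (henceforth HKP) select the \emph{truth-leaning} ones, in which the sender withholds nothing unless she strictly gains by doing so, and the receiver reads an unexpected disclosure literally. With a continuum of actions and single-peaked payoffs, these equilibria exist and give the receiver his payoff from the best deterministic mechanism.

With finitely many actions, a truth-leaning equilibrium need not exist. \citet{jiang22} repairs this by giving the receiver a small private payoff shock, following \citet{harsanyi}, and calls the limits of the resulting truth-leaning equilibria \emph{purifiable truthful}. The main theorem of that paper shows that such equilibria exist and describes all of them. It assumes two states and increasing differences. A belief is then a number, and under every disturbance the sender simply wants that number to be high.

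With more states, one disclosure may make both an upgrade and a downgrade more likely than another, so the sender's ranking of disclosures depends on the disturbance. This is more than an obstacle to the proof. We give a game with four states, increasing differences and strictly concave payoffs that has no purifiable truthful equilibrium as defined by Jiang, whose shocks do not depend on the state (Proposition \ref{p:fail}). We therefore let shocks depend on the state, and obtain three results.

First, Jiang's theorem extends to any finite state space when payoffs are \emph{ordered} (Theorem \ref{t:main}). This condition holds in Jiang's model and whenever the receiver's payoff is strictly concave in his action. A purifiable truthful equilibrium exists. Those obtained along \emph{monotone} disturbances, a class that contains all the disturbances of Jiang's model, have an explicit description and are receiver optimal. The least of them bounds each sender type's payoff from below in every purifiable truthful equilibrium.

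Second, for generic ordered payoffs, purification alone selects this outcome (Theorem \ref{t:robust}). We let both players receive independent private shocks, with arbitrary distributions and arbitrary dependence on the action, the disclosure, the evidence and the state, and we impose no refinement. Exactly one outcome can be approached along every vanishing sequence of such disturbances. This strengthens the known results even for two states, where \citet{jiang22} assumes truth-leaning and obtains generic robustness to state-independent shocks of the receiver alone.

Third, single-peakedness marks the limit of the approach (Theorem \ref{t:domain}). Absent duplicate actions, a purifiable truthful equilibrium with a pure receiver strategy exists for every evidence structure if and only if the receiver's payoff is weakly single-peaked over the actions that are uniquely optimal at some belief.

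Several earlier papers allow many states. \citet{gr} and \citet{sher} show that commitment has no value to the receiver with two actions and with concave payoffs, respectively. They construct an optimal equilibrium, whereas our question is which equilibria survive payoff uncertainty. HKP, \citet{jiang19} and \citet{rappoport} solve games in which the value of a pool of types lies between the values of its parts. Our Lemma \ref{l:tl} is a version of their results, and the reward for truth-telling in our proofs is taken from HKP. In a disturbed game with finitely many actions this betweenness property can fail, so we have to construct disturbances that satisfy it and use a separate argument for all others. \citet{gt} give another foundation for HKP's outcome, based on coalitional deviations by sender types rather than payoff shocks. Our requirement that an outcome survive all perturbations is in the spirit of \citet{km}. In cheap talk, by contrast, small uncertainty about the sender's payoff can destroy influential communication \citep{dk}.

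Section \ref{s:ex} gives an example, Section \ref{s:model} the model, and Section \ref{s:ref} the results. Section \ref{s:con} concludes, and the Appendix contains the proofs.

\section{An Example with Three States}\label{s:ex}

A firm's quality is low, medium or high, with probabilities $\frac14,\frac12,\frac14$. A medium firm uses an established technology and holds a certificate that proves its quality. The other firms have no evidence. The agency assigns a grade $a\in\{1,2,3\}$, which is the firm's payoff. The agency's payoff, shown below, has increasing differences and is strictly concave in the grade.
\[
\begin{array}{c|rrr}
 & a=1 & a=2 & a=3\\ \hline
\text{low} & 0 & -6 & -13\\
\text{medium} & 0 & 3 & -1\\
\text{high} & 0 & 4 & 7
\end{array}
\]

\subsection{Two equilibria}

In the \emph{separating} equilibrium, the certificate is shown and earns grade 2. Silence gives the agency expected payoffs $(0,-1,-3)$ from the three grades and earns grade 1. In the \emph{pooling} equilibrium, the certificate is withheld. Silence then gives expected payoffs $(0,1,-2)$ and earns grade 2, as the certificate would. The agency gets $\frac32$ from separation and $1$ from pooling.

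\subsection{Two disturbances}

Let the agency receive a private shock to its payoff from each grade. With probability $1-\varepsilon-\varepsilon^2$ the shock is uniform on the $\varepsilon$-ball around $0$, with probability $\varepsilon$ it is uniform on the $\varepsilon$-ball around a vector $z$, and otherwise it is standard normal.

If $z=(0,0,\frac72)$, a shock near $z$ raises the grade of the silent pool to 3 and leaves that of the certificate at 2. For small $\varepsilon$, the medium firm strictly prefers to stay in the pool, so pooling is truth-leaning in the disturbed game. If $z=(2,0,0)$, a shock near $z$ lowers the grade of the pool to 1 and again leaves that of the certificate at 2. Pooling is then no longer an equilibrium.

\subsection{Discussion}

With three states, the set of limit equilibria depends on the disturbances, and a limit need not be receiver optimal. The two equilibria are nevertheless not equally plausible, since separation survives every small disturbance. Here that is obvious, because all incentives in the separating equilibrium are strict. In general the sender is indifferent among several disclosures and may have to mix over them, so small shocks can change her strategy a great deal. Theorem \ref{t:robust} shows that, for generic ordered payoffs, the receiver optimal outcome survives all the same.

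\section{The Evidence Game}\label{s:model}

\subsection{Evidence and disclosure}

The state $\omega$ lies in a finite set $\Omega$. The sender (she) observes evidence $e$, also called her type, in a finite set $E$. Evidence $e$ has probability $p(e)>0$ and induces the posterior $\nu(e)\in\Delta(\Omega)$. Type $e$ may disclose any $m\precsim e$, where $\precsim$ is a preorder on $E$. We call $(E,\precsim,p,\nu)$ the \emph{evidence structure}. For nonempty $S\subset E$, let $\nu(S)$ be the posterior given $e\in S$. A set $U\subset E$ is an \emph{upper set} if $m\in U$ and $m\precsim e$ imply $e\in U$. A \emph{lower set} is the complement of an upper set.

\subsection{Payoffs}

The receiver (he) sees $m$ and chooses $a\in A=\{a_1<\dots<a_K\}\subset\R$, where $K\ge2$. The sender gets $a$ and the receiver gets $u_R(a,\omega)$. Functions of the state are extended linearly to beliefs $\beta\in\Delta(\Omega)$. Let $\phi(\beta)=\argmax_a u_R(a,\beta)$, let $A^\circ=\{b_1<\dots<b_J\}$ be the set of actions that are optimal at some belief, and put
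\[
d_j=u_R(b_{j+1},\cdot)-u_R(b_j,\cdot),\qquad j=1,\dots,J-1.
\]
Our main assumption is the following.
\begin{description}
\item[(Ordered payoffs)] There are a continuous map $t\mapsto\ell_t$ from $\R$ to $\R^\Omega$, a function $\theta:\Delta(\Omega)\to\R$, constants $c_j>0$ and thresholds $t_1\le\dots\le t_{J-1}$ such that, for all $t$, $\beta$ and $j$,
\[
\sgn\ell_t(\beta)=\sgn(\theta(\beta)-t)\qquad\text{and}\qquad d_j=c_j\ell_{t_j}.
\]
\end{description}
One may think of $\ell_t$ as a test that becomes harder as $t$ rises, and of the \emph{index} $\theta(\beta)$ as the hardest test that $\beta$ passes. Different tests may weigh the states differently, so the index need not be a posterior mean. When payoffs are ordered, we fix one such representation.

\begin{lmm}\label{l:index}
Payoffs are ordered in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\Omega=\{G,B\}$ and $u_R(a,G)-u_R(a,B)$ is strictly increasing in $a$. One may take $\theta(\beta)=\beta(G)$.
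\item For all $\beta$ and $j$, $d_{j+1}(\beta)\ge0$ implies $d_j(\beta)>0$. This holds if $u_R(\cdot,\omega)$ is strictly concave for every $\omega$.
\end{enumerate}
\end{lmm}

Case (a) is the model of \citet{jiang22}, and case (b) is a finite action form of HKP's single-peakedness. With $t_0=-\infty$ and $t_J=\infty$, ordered payoffs give
\[
\phi(\beta)=\Phi(\theta(\beta)),\qquad\text{where }\Phi(t)=\{b_j:t_{j-1}\le t\le t_j\}.
\]

\subsection{Strategies and perfect Bayesian equilibrium}

A sender strategy $\sigma$ gives each type $e$ a lottery $\sigma(\cdot|e)$ over $\{m:m\precsim e\}$. A receiver strategy is a map $\rho:E\to\Delta(A)$, and $\bar\rho(m)$ denotes the mean of $\rho(\cdot|m)$. A belief system is a map $\mu:E\to\Delta(\Omega)$. The triple $(\sigma,\rho,\mu)$ is a \emph{perfect Bayesian equilibrium} (PBE) if each type uses only disclosures that maximize $\bar\rho$ among those feasible for her, $\supp\rho(\cdot|m)\subset\phi(\mu(m))$ for all $m$, and $\mu$ obeys Bayes' rule on path. Its \emph{outcome} assigns to each type $e$ the lottery $\sum_m\sigma(m|e)\rho(\cdot|m)$. We write $\mu^\sigma$ for the belief system that obeys Bayes' rule on path and equals $\nu(m)$ at every off-path $m$.

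\section{Refinements by Purification}\label{s:ref}

\subsection{Disturbed games and purifiable truthful equilibrium}

A \emph{disturbance} is a distribution $\eta$ of shocks $\zeta\in\R^{A\times\Omega}$ such that, for every belief $\beta$, the distribution of $(\zeta(a,\beta))_{a\in A}$ is absolutely continuous with full support on $\R^A$. It is \emph{state independent} if $\zeta(a,\omega)$ does not depend on $\omega$. The state-independent disturbances are the ones used by \citet{jiang22}. A sequence of distributions \emph{vanishes} if it converges weakly to the point mass $\delta_0$.

In the disturbed game $\G(\eta)$, the receiver privately observes $\zeta$, drawn independently of $(e,\omega)$, and has payoff $u_R+\zeta$. At belief $\beta$ his optimal action is almost surely unique. Let $\rho_\eta(\beta)$ be its distribution and $V_\eta(\beta)$ its mean. An \emph{equilibrium} of $\G(\eta)$ is a triple $(\sigma,\rho,\mu)$ in which $\sigma$ is optimal against $\rho$, $\rho(\cdot|m)=\rho_\eta(\mu(m))$ for all $m$, and $\mu$ obeys Bayes' rule on path. It is \emph{truth-leaning} if $\mu=\mu^\sigma$ and $\sigma(e|e)=1$ whenever disclosing $e$ is optimal for type $e$. A \emph{purifiable truthful equilibrium} is a limit of truth-leaning equilibria of $\G(\eta^n)$ for some vanishing sequence of disturbances $\eta^n$.

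\begin{pro}\label{p:basic}
Let $u_R$ be arbitrary. Every purifiable truthful equilibrium is a PBE in which $\mu=\mu^\sigma$ and $\sigma(m|m)=1$ for every on-path $m$. If the posteriors $\nu(e)$, $e\in E$, are linearly independent, then every such PBE is a purifiable truthful equilibrium.
\end{pro}

This leaves existence open. With state-independent shocks, existence can fail even for well-behaved payoffs.

\begin{pro}\label{p:fail}
There is a game with four ordered states, four actions and eight types, in which $u_R$ is strictly concave in the action and has strictly increasing differences, with the following property. For every vanishing sequence of state-independent disturbances $\eta^n$, the game $\G(\eta^n)$ has no truth-leaning equilibrium for all large $n$.
\end{pro}

The game has three unconnected groups of types. A truth-leaning equilibrium in the first two groups forces two inequalities on $V_\eta$. For state-independent shocks, these imply a third inequality. Under it, one type in the last group prefers to withhold if she is expected to disclose, and has no strict reason to withhold if she is expected to withhold.

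\subsection{Existence and characterization}

Suppose payoffs are ordered. A disturbance is \emph{monotone} if $\rho_\eta(\beta)$ depends on $\beta$ only through $\theta(\beta)$, and $V_\eta(\beta)$ is strictly increasing in $\theta(\beta)$. A purifiable truthful equilibrium is \emph{monotone} if it is a limit along monotone disturbances. In case (a) of Lemma \ref{l:index}, every state-independent disturbance is monotone \citep{jiang22}. In general, we obtain monotone disturbances by making the sender uncertain about the receiver's thresholds.

\begin{lmm}\label{l:dist}
Let payoffs be ordered, and choose $\pi_t\in\Delta(\Phi(t))$ for each $t\in\R$. There is a vanishing sequence of monotone disturbances $\eta^n$ such that, for each $t$, $\rho_{\eta^n}(\beta)\to\pi_t$ uniformly on $\{\beta:\theta(\beta)=t\}$.
\end{lmm}

This sequence does not depend on the evidence structure. Under a monotone disturbance the sender maximizes the index, and the methods of HKP, \citet{jiang19} and \citet{rappoport} apply. Define, by the max--min formula familiar from isotonic regression,
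\begin{equation}\label{e:maxmin}
\theta^\star(e)=\max_{U\ni e}\ \min_{L\ni e}\ \theta(\nu(U\cap L)),
\end{equation}
where $U$ ranges over upper sets and $L$ over lower sets. Let $M^\star=\{e:\theta(\nu(e))\ge\theta^\star(e)\}$, and let $\Sigma^\star$ be the set of sender strategies such that
\begin{enumerate}[label=(S\arabic*)]
\item $\sigma(e|e)=1$ for all $e\in M^\star$;
\item $\sigma(m|e)>0$ only if $m\in M^\star$ and $\theta^\star(m)=\theta^\star(e)$;
\item $\sum_e p(e)\sigma(m|e)\,\ell_{\theta^\star(m)}(\nu(e))=0$ for all $m\in M^\star$.
\end{enumerate}

\begin{lmm}\label{l:tl}
Let payoffs be ordered. Then $\Sigma^\star$ is a nonempty polytope, and $\theta(\mu^\sigma(m))=\min\{\theta(\nu(m)),\theta^\star(m)\}$ for all $\sigma\in\Sigma^\star$ and $m\in E$. For monotone $\eta$, the truth-leaning equilibria of $\G(\eta)$ are the triples with $\sigma\in\Sigma^\star$, $\mu=\mu^\sigma$ and $\rho(\cdot|m)=\rho_\eta(\mu(m))$ for all $m$.
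\end{lmm}

Let $\gamma^\star(e)=\min\Phi(\theta^\star(e))$. A \emph{deterministic mechanism} is a commitment by the receiver to one action for each disclosure.

\begin{thm}\label{t:main}
Let $\Omega$ be any finite set and let payoffs be ordered.
\begin{enumerate}[label=(\alph*)]
\item A monotone purifiable truthful equilibrium exists and is a PBE.
\item A triple $(\sigma,\rho,\mu)$ is a monotone purifiable truthful equilibrium if and only if $\sigma\in\Sigma^\star$, $\mu=\mu^\sigma$, and, for all $m$ and $m'$,
\[
\supp\rho(\cdot|m)\subset\phi(\mu(m)),\qquad
\theta(\mu(m))=\theta(\mu(m'))\Rightarrow\rho(\cdot|m)=\rho(\cdot|m').
\]
\item All these equilibria give the receiver the same payoff. It is his highest PBE payoff, and it is his highest payoff from a deterministic mechanism with actions in $A^\circ$.
\item In every purifiable truthful equilibrium, monotone or not, each type $e$ gets at least $\gamma^\star(e)$. One monotone purifiable truthful equilibrium attains this bound for all types.
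\end{enumerate}
\end{thm}

In Jiang's model the index is the belief itself. Lemma \ref{l:tl} then says that $\mu^\sigma$ is the same for all $\sigma\in\Sigma^\star$, and the set in (b) is exactly the set in Jiang's theorem. With more states, beliefs may vary over $\Sigma^\star$, but their indices do not. The pooling equilibrium of Section \ref{s:ex} shows that (b) and (c) fail without the word ``monotone.''

\subsection{Purification without truth-leaning}

So far we have imposed truth-leaning and singled out a class of disturbances. We now do neither.

Let $\kappa$ and $\eta$ be any Borel probability measures on $\R^{A\times E\times E\times\Omega}$. In the \emph{two-sided disturbed game} $\G(\kappa,\eta)$, the sender privately observes $\xi\sim\kappa$ and the receiver privately observes $\zeta\sim\eta$. The shocks are independent of each other and of $(e,\omega)$. The payoffs are
\[
a+\xi(a,m,e,\omega)\qquad\text{and}\qquad u_R(a,\omega)+\zeta(a,m,e,\omega).
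\]
This allows, among other things, disclosure costs, a taste or distaste for honesty, and sender preferences that depend on the state. In a PBE of this game, the receiver holds after each $m$ a belief over $\{e:m\precsim e\}$, obtained from Bayes' rule on path, and both players act optimally at every realization of their shocks. We write $\sigma$ and $\rho$ for the strategies averaged over shocks, and define outcomes as before.

An outcome is \emph{robust} if, for all vanishing sequences $\kappa^n$ and $\eta^n$, it is the limit of a sequence of PBE outcomes of $\G(\kappa^n,\eta^n)$. A game with ordered payoffs is \emph{regular} if $\Phi(\theta^\star(e))$ is a singleton for every $e$. By (\ref{e:maxmin}), this holds whenever $\phi(\nu(S))$ is a singleton for all nonempty $S\subset E$. For a given evidence structure, regularity therefore fails only for payoffs $u_R$ in finitely many hyperplanes.

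Finally, call an equilibrium of $\G(\eta)$ a \emph{face-value equilibrium} if $\mu(e)=\nu(e)$ whenever $\sigma(e|e)<1$. This keeps the literal reading of off-path disclosures but allows an indifferent sender to withhold.

\begin{thm}\label{t:robust}
Let payoffs be ordered.
\begin{enumerate}[label=(\alph*)]
\item A robust outcome exists if and only if the game is regular. It is then unique, and it gives each type $e$ the action $\gamma^\star(e)$ with probability one.
\item If the game is regular, there are vanishing sequences $\kappa^n,\eta^n$ with smooth positive densities such that every sequence of PBE outcomes of $\G(\kappa^n,\eta^n)$ converges to $\gamma^\star$.
\item If the game is regular, then for every vanishing sequence of disturbances $\eta^n$, the games $\G(\eta^n)$ have face-value equilibria whose outcomes converge to $\gamma^\star$.
\end{enumerate}
\end{thm}

In a regular game, then, the unique robust outcome is the common outcome of the monotone purifiable truthful equilibria, and it is receiver optimal. In particular it does not depend on the choice of index. By (b), uniqueness does not rely on shocks with atoms or restricted supports. By (c), Jiang's state-independent shocks do purify this outcome once the rule that ties go to the truth is relaxed.

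To prove robustness, we divide the types into cells according to the action $\gamma^\star$ gives them. If types are confined to disclosures in their own cell, every equilibrium has the outcome $\gamma^\star$. We enforce confinement by distorting the receiver's strategy, as the sender sees it, in a way that is inactive near that outcome. For small shocks, the fixed points of the distorted game lie in the inactive region, so they are true equilibria.

\subsection{The role of single-peakedness}

Now drop the assumption of ordered payoffs. Let $\hat b_1<\dots<\hat b_I$ be the actions that are uniquely optimal at some belief, and put $\hat d_i=u_R(\hat b_{i+1},\cdot)-u_R(\hat b_i,\cdot)$.

\begin{thm}\label{t:domain}
Fix $\Omega$, $A$ and $u_R$, and suppose that no two actions give the receiver the same payoff in every state. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For all $\beta$ and $i$, $\hat d_{i+1}(\beta)>0$ implies $\hat d_i(\beta)\ge0$.
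\item Every evidence structure has a purifiable truthful equilibrium in which $\rho$ is pure.
\item Every evidence structure with at most three types has a PBE in which $\rho$ is pure and $\mu=\mu^\sigma$.
\end{enumerate}
\end{thm}

Condition (i) says that none of the actions $\hat b_i$ is ever strictly worse than both of its neighbors. When it fails, the difficulty is not specific to purification. By (iii), no refinement that reads off-path disclosures literally can always deliver a pure receiver strategy.

\section{Conclusion}\label{s:con}

For ordered payoffs, purifiable truthful equilibria exist with any finite number of states, provided that shocks may depend on the state. The monotone ones have the same form as in the two-state model. Generically they share one outcome, which is receiver optimal and is the only outcome robust to all small independent disturbances of both players' payoffs. Our argument uses the independence of the two players' shocks, and we do not know whether the outcome is also robust to correlated shocks.

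\appendix
\numberwithin{equation}{section}
\numberwithin{thm}{section}

\section{Proofs}

\subsection{Preliminaries}

The three lemmas in this subsection hold for arbitrary $u_R$.

\begin{lmm}\label{a:br}
Let $X$ be finite, let $Y$ be a compact metric space, and let $f(x,y,z)$ be continuous in $(y,z)\in Y\times\R^N$ for each $x\in X$. Let $BR(y,\kappa)\subset\Delta(X)$ be the set of choice distributions of an agent who observes $z\sim\kappa$ and maximizes $f(\cdot,y,z)$, possibly at random. Then $BR$ has nonempty convex values and a closed graph, with the weak topology on $\kappa$.
\end{lmm}

\begin{proof}
A distribution $q$ lies in $BR(y,\kappa)$ if and only if it can be obtained by dividing, for each $M\subset X$, the mass $\kappa\{z:\argmax f(\cdot,y,z)=M\}$ among the elements of $M$. So the values are nonempty and convex. By the supply--demand form of Hall's theorem \citep{gale}, such a division exists if and only if
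\[
q(M)\ge\kappa\{z:\argmax f(\cdot,y,z)\subset M\}\qquad\text{for all }M\subset X.
\]
The set of $(y,z)$ with $\argmax f(\cdot,y,z)\subset M$ is open. By the portmanteau theorem applied to $\delta_y\otimes\kappa$, the right side is lower semicontinuous in $(y,\kappa)$. Hence the graph is closed.
\end{proof}

Let $T:\Delta(A)^E\to\Delta(A)^E$ be continuous. A \emph{$T$-equilibrium} of $\G(\kappa,\eta)$ is a triple $(\sigma,\rho,\lambda)$ in which $\sigma$ is the average of a best reply to $T\rho$, $\rho$ is the average of a best reply to $\lambda$, and the beliefs $\lambda(\cdot|m)\in\Delta(\{e:m\precsim e\})$ obey Bayes' rule on path. The belief about the state is $\mu(m)=\sum_e\lambda(e|m)\nu(e)$. When $T$ is the identity, this is a PBE.

\begin{lmm}\label{a:fp}
For each $T$, the set of $T$-equilibria is nonempty and has a closed graph in $(\kappa,\eta)$.
\end{lmm}

\begin{proof}
Apply Lemma \ref{a:br} to each sender type and to the receiver after each disclosure. The beliefs consistent with $\sigma$ also form a nonempty convex set with a closed graph. Both claims follow, the first by Kakutani's theorem.
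\end{proof}

The next lemma uses HKP's perturbation. For $\varepsilon\in(0,1)$, let $\kappa_\varepsilon$ give the sender a reward for disclosing $m=e$. The reward is $\varepsilon$ with probability $1-\varepsilon$ and $a_K-a_1+1$ with probability $\varepsilon$. Note that $\kappa_\varepsilon\to\delta_0$ as $\varepsilon\to0$.

\begin{lmm}\label{a:fv}
Let $\eta$ be a disturbance. Every limit point, as $\varepsilon\to0$, of PBEs of $\G(\kappa_\varepsilon,\eta)$ is a face-value equilibrium of $\G(\eta)$. In particular, one exists.
\end{lmm}

\begin{proof}
In a PBE of $\G(\kappa_\varepsilon,\eta)$ we have $\sigma(e|e)\ge\varepsilon$. If $\sigma(e|e)<1$, some $m\precsim e$ has $\bar\rho(m)\ge\bar\rho(e)+\varepsilon$. Any other type who can disclose $e$ can disclose $m$, and gets no reward from $e$. So only type $e$ discloses $e$, and $\mu(e)=\nu(e)$. This implication passes to the limit. By Lemma \ref{a:fp} and compactness, limit points exist and are equilibria of $\G(\eta)$.
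\end{proof}

When payoffs are ordered, we write $\ell_t[S]=\sum_{e\in S}p(e)\ell_t(\nu(e))$. For nonempty $S$, this has the sign of $\theta(\nu(S))-t$. Since $\ell_t$ is linear, the sets of beliefs with index $<t$, $\le t$, $=t$, $\ge t$ and $>t$ are all convex. We use this without further mention.

\subsection{Proof of Lemma \ref{l:index}}

(a) Let $\ell_t(\beta)=\beta(G)-t$. Each $d_j$ is strictly increasing and affine in $\beta(G)$, so $d_j=c_j\ell_{t_j}$ for some $c_j>0$ and $t_j$. At a belief where $b_{j+1}$ is optimal, $t_j\le\beta(G)\le t_{j+1}$.

(b) If $J=1$, take $\ell_t=-t$. Otherwise put $\ell_j=d_j$ for $j=1,\dots,J-1$ and interpolate linearly in $t$. Put $\ell_t=d_1+(1-t)$ for $t<1$ and $\ell_t=d_{J-1}-(t-J+1)$ for $t>J-1$. The sequence $(d_j(\beta))_j$ consists of positive terms, then at most one zero, then negative terms, where any part may be empty. So $t\mapsto\ell_t(\beta)$ has exactly one zero $\theta(\beta)$, and is positive before it and negative after it. Finally, strict concavity makes $d_j(\beta)/(b_{j+1}-b_j)$ strictly decreasing in $j$, which gives the condition in (b). \qed

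\subsection{Proof of Proposition \ref{p:basic}}

In a truth-leaning equilibrium of a disturbed game, if $\sigma(m|m)<1$, then $m$ is suboptimal for type $m$. By transitivity it is suboptimal for every type who can disclose it. Thus each $m$ either has $\sigma(m|m)=1$, or is off path with $\mu(m)=\nu(m)$. Along a subsequence the same alternative always holds for each $m$, so it holds in the limit. Sender optimality and Bayes' rule pass to the limit, and so does receiver optimality by Lemma \ref{a:br}.

For the converse, take a PBE with the stated properties. An off-path belief $\mu(m)$ equals $\nu(m)$. An on-path belief $\mu(m)$ is a positive multiple of $\nu(m)$ plus a combination of off-path beliefs. So the beliefs $\mu(m)$ are linearly independent, and $\zeta\mapsto(\zeta(a,\mu(m)))_{a,m}$ maps onto $\R^{A\times E}$. For $\alpha\in A^E$, let $O_\alpha$ be the set of shocks under which $\alpha(m)$ is uniquely optimal at $\mu(m)$ for every $m$. These sets are open and nonempty, and they cover $\R^{A\times\Omega}$ up to a null set. If $\alpha(m)\in\phi(\mu(m))$ for all $m$, then $O_\alpha$ meets every ball around $0$.

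Let $q(\cdot|m)$ equal one full-support lottery at all on-path $m$, and another with a lower mean at all off-path $m$. Define $\eta^\varepsilon$ as follows. With probability $1-\varepsilon$, draw $\alpha$ from $\prod_m\rho(\cdot|m)$ and then $\zeta$ uniformly from the part of $O_\alpha$ within $\varepsilon$ of $0$. Otherwise, draw $\alpha$ from $\prod_mq(\cdot|m)$ and then $\zeta$ from a positive density on $O_\alpha$. These disturbances vanish as $\varepsilon\to0$, and at the beliefs $\mu$ they induce the strategy $(1-\varepsilon)\rho+\varepsilon q$. Against it, $\sigma$ remains optimal and every off-path disclosure is strictly suboptimal. So $(\sigma,(1-\varepsilon)\rho+\varepsilon q,\mu)$ is truth-leaning in $\G(\eta^\varepsilon)$. \qed

\subsection{Proof of Proposition \ref{p:fail}}

\emph{The game.} Let $A=\{1,2,3,4\}$ and $u_R(1,\cdot)=0$. We describe a belief by its vector $d=(d_1,d_2,d_3)$ of payoff increments. Probabilities are proportional to the masses in the table.
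\[
\begin{array}{c|r|l|c|c}
\text{type}&\text{mass}&\quad d&\text{optimal action}&\text{can also disclose}\\ \hline
e_1&17&(3,2,1)&4&\\
e_2&1&(21,2,-197)&3&e_1\\ \hline
e_3&1&(21,1,-200005)&3&\\
e_4&999&(21,-3,-5)&2&e_3\\ \hline
e_5&106&(21,-4,-5)&2&\\
e_6&1&(2,1,-5)&3&\\
e_7&110&(-1,-2,-5)&1&e_5,\ e_6\\
e_8&5&(21,-3,-5)&2&e_6
\end{array}
\]
To generate these vectors with four states, put $N=10^6$ and let the increments in $\omega_1,\dots,\omega_4$ be $(1,0,-1)$ plus, respectively,
\[
-N(3,3,3),\qquad -N(1,1,2),\qquad N(2,1,1),\qquad N(3,3,3).
\]
Each increment is strictly increasing in the state, and $d_1>d_2>d_3$ in each state. A vector $d$ in the table is generated by the belief $\beta$ with
\[
\beta_2=\frac{d_2-d_3-1}{N},\qquad\beta_3=\frac{d_1-d_2-1}{N},\qquad\beta_4-\beta_1=\frac{d_2/N+\beta_2-\beta_3}{3}.
\]
In every row, $\beta_2,\beta_3\ge0$, $\beta_2+\beta_3<0.21$ and $|\beta_4-\beta_1|<0.07$, so this belief exists.

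A state-independent shock adds to $d$ a random vector $z$ that is absolutely continuous with full support on $\R^3$. Let $\alpha(d)$ be the almost surely unique optimal action for the increments $d+z$, and let $V(d)$ be its expectation. If $d\ge d'$ coordinatewise, then $\alpha(d)\ge\alpha(d')$ almost surely. If also $d\ne d'$, full support gives $V(d)>V(d')$. Along a vanishing sequence, $V$ converges to the undisturbed optimal action, uniformly on compact sets on which that action is unique. We take $n$ so large that the error is below $\frac13$ on the finitely many such sets used below, and suppose that a truth-leaning equilibrium exists. Each type then either discloses truthfully for sure, or never does so and strictly prefers another disclosure.

\emph{Step 1: the first two groups.} If $e_2$ were truthful, she would gain by disclosing $e_1$. So she pools with $e_1$ and strictly prefers to. The same holds for $e_4$ and $e_3$. Put
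\[
P'=(4,2,-10),\quad Q'=(21,2,-197),\quad Q=(21,-2.996,-205),\quad Z=(21,-3,-5).
\]
The two pools have the vectors $P'$ and $Q$, so
\begin{equation}\label{e:two}
V(P')>V(Q')\qquad\text{and}\qquad V(Q)>V(Z).
\end{equation}

\emph{Step 2: a third inequality.} Let $P=(9,-2.996,-5)$. We claim that almost surely
\begin{equation}\label{e:cancel}
\alpha(P)+\alpha(Q')\ge\alpha(P')+\alpha(Q).
\end{equation}
Since $Q'\ge Q$, it suffices to consider the case $\alpha(P)<\alpha(P')$. Every sum of consecutive coordinates is at least as large for $P$ as for $P'$, except for the second coordinate alone. Hence this case requires $\alpha(P)=2$ and $\alpha(P')=3$. Then
\[
P_1+z_1>0>P_2+z_2\qquad\text{and}\qquad P'_2+z_2>0>P'_3+z_3.
\]
As $Q_2=P_2$ and $Q_3\le P'_3$, we get $\alpha(Q)\le2$. As $Q'_1\ge P_1$ and $Q'_2=P'_2$, we get $\alpha(Q')\ge3$. This proves (\ref{e:cancel}). Taking expectations and using (\ref{e:two}) gives $V(P)>V(Q)>V(Z)$.

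\emph{Step 3: the last group.} If mass $w\in[0,110]$ of type $e_7$ discloses $e_5$, the vector after $e_5$ is
\[
X(w)=\Big(\frac{2226-w}{106+w},\ -3+\frac{w-106}{106+w},\ -5\Big).
\]
Action 2 is uniquely optimal at $X(w)$ for all such $w$. So $e_7$ is never truthful, and her remaining mass $x=110-w$ discloses $e_6$.

Suppose $e_8$ is truthful. The vector after $e_6$ is $\big(\frac{2-x}{1+x},\frac{1-2x}{1+x},-5\big)$. For $x\ge3$ its optimal action is 1, and $e_7$ would not disclose $e_6$. So $x<3$ and $w>107$, which gives $X(w)\ge P$. Disclosing $e_6$ pays at least $V(X(w))$: if $x>0$ this follows from optimality for $e_7$, and if $x=0$ the optimal action after $e_6$ is 3. Since $V(X(w))\ge V(P)>V(Z)$, type $e_8$ gains by disclosing $e_6$, a contradiction.

Suppose instead that $e_8$ discloses $e_6$. The vector after $e_6$ is
\[
Y(x)=\Big(\frac{107-x}{6+x},\ \frac{-14-2x}{6+x},\ -5\Big),
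\]
and truth-leaning requires $V(Y(x))>V(Z)$. The optimal action at $Y(110)$ is 1, so $w>0$. Optimality for $e_7$ then gives
\[
V(X(w))\ge V(Y(x))>V(Z).
\]
If $w\le106$, then $X(w)\le Z$, contradicting this. If $w>106$, then $x<4$, so $Y_1(x)>10>X_1(w)$ and $Y_2(x)\ge-\frac73>X_2(w)$. Hence $V(Y(x))>V(X(w))$, again a contradiction. \qed

\subsection{Proof of Lemma \ref{l:dist}}

Take $\varepsilon\in(0,\frac12)$ less than half the distance between any two distinct thresholds. We define three distributions of the total payoff $w=u_R+\zeta$. All draws are independent.

For the first, draw $s$ and $(y_a)_{a\in A}$ uniformly from $(0,\varepsilon)$, and draw $\alpha_t\sim\pi_t$ for each distinct threshold $t$. Put $t'_j=t_j-s$ if $b_{j+1}\le\alpha_{t_j}$, and $t'_j=t_j+s$ otherwise. Then $t'_1\le\dots\le t'_{J-1}$. Let $w(a,\cdot)=u_R(a,\cdot)+y_a$ for $a=b_1$ and for $a\notin A^\circ$, and let
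\[
w(b_{j+1},\cdot)=w(b_j,\cdot)+(c_j+y_{b_{j+1}})\,\ell_{t'_j}.
\]
For fixed $\beta$, almost surely no $\ell_{t'_j}(\beta)$ is zero, and then $y\mapsto w(\cdot,\beta)$ is an invertible affine map. So $w(\cdot,\beta)$ is absolutely continuous. As $\varepsilon\to0$, $w\to u_R$ uniformly over the draws. By compactness of $\Delta(\Omega)$, no action outside $A^\circ$ is ever optimal when $\varepsilon$ is small. The receiver then chooses the $b_j$ with $t'_{j-1}<\theta(\beta)<t'_j$, where $t'_0=-\infty$ and $t'_J=\infty$. His choice distribution depends only on $\theta(\beta)$, and its mean is weakly increasing in $\theta(\beta)$. If $\theta(\beta)=t$ is a threshold, he chooses $\alpha_t$. For any other $t$, he chooses the single element of $\Phi(t)$ once $\varepsilon<\min_j|t-t_j|$.

For the second, draw a standard normal $\tau$, let $Y_1<\dots<Y_K$ be the order statistics of $K$ standard normals, and put $w(a_k,\cdot)=Y_k\ell_\tau$. Again $w(\cdot,\beta)$ is absolutely continuous. The receiver chooses $a_K$ if $\theta(\beta)>\tau$ and $a_1$ if $\theta(\beta)<\tau$. His choice distribution depends only on $\theta(\beta)$, and its mean is strictly increasing in $\theta(\beta)$.

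For the third, let all the entries $w(a,\omega)$ be independent standard normals. Then $w(\cdot,\beta)$ has a positive density, and each action is chosen with probability $1/K$ at every belief.

Mix the three distributions with weights $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. The distribution of $w-u_R$ is a monotone disturbance, and letting $\varepsilon\to0$ gives the required sequence. \qed

\subsection{Proof of Lemma \ref{l:tl}}\label{a:tl}

Fix a monotone disturbance $\eta$. One exists by Lemma \ref{l:dist}.

\emph{Step 1: face-value equilibria.} Let $(\sigma,\rho,\mu)$ be a face-value equilibrium of $\G(\eta)$, which exists by Lemma \ref{a:fv}. Put $x(e)=\max_{m\precsim e}\theta(\mu(m))$ and $S_t=\{e:x(e)=t\}$. The function $x$ is weakly increasing. If $\sigma(m|e)>0$, then $x(e)=\theta(\mu(m))\le x(m)\le x(e)$. So each type discloses within her own level set, and Bayes' rule gives
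\begin{equation}\label{e:bal}
\sum_e p(e)\sigma(m|e)\,\ell_t(\nu(e))=0\qquad\text{for all }m\in S_t.
\end{equation}
The face-value condition gives
\begin{equation}\label{e:liar}
e\in S_t\text{ and }\sigma(e|e)<1\quad\Longrightarrow\quad\ell_t(\nu(e))\le0.
\end{equation}
Summing (\ref{e:bal}) over $S_t$ yields $\ell_t[S_t]=0$. Now let $U$ be an upper set. Disclosures in $U\cap S_t$ are made only by types in $U\cap S_t$, and by (\ref{e:bal}) they contribute zero to $\ell_t[U\cap S_t]$. The remaining mass of $U\cap S_t$ is not disclosing truthfully. By (\ref{e:liar}), $\ell_t[U\cap S_t]\le0$. Taking complements within $S_t$, we find that
\begin{equation}\label{e:UL}
\theta(\nu(U\cap S_t))\le t\le\theta(\nu(L\cap S_t))
\end{equation}
for all upper sets $U$ and lower sets $L$ that meet $S_t$.

Let $x(e)=t$. Apply (\ref{e:UL}) to each level set. If $U=\{x\ge t\}$, we get $\theta(\nu(U\cap L))\ge t$ for every lower set $L\ni e$. If $L=\{x\le t\}$, we get $\theta(\nu(U\cap L))\le t$ for every upper set $U\ni e$. Hence $x=\theta^\star$. In particular, $\theta^\star$ is weakly increasing and its level sets satisfy (\ref{e:UL}).

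\emph{Step 2: $\Sigma^\star$ is nonempty.} Every on-path $m\in S_t$ belongs to $M^\star$. Indeed, if $\sigma(m|m)<1$, then $\theta(\nu(m))=\theta(\mu(m))=t$. If $\sigma(m|m)=1$, then (\ref{e:bal}) and (\ref{e:liar}) give $\ell_t(\nu(m))\ge0$. So $\sigma$ satisfies (S2) and (S3). A type $e\in M^\star\cap S_t$ with $\sigma(e|e)<1$ has $\ell_t(\nu(e))=0$ by (\ref{e:liar}). Making all such types truthful preserves (S2) and (S3) and yields (S1). The conditions defining $\Sigma^\star$ are linear, so it is a nonempty polytope.

\emph{Step 3: the characterization.} Let $\sigma\in\Sigma^\star$. Its set of on-path disclosures is $M^\star$. We have $\theta(\mu^\sigma(m))=\theta^\star(m)$ on $M^\star$ by (S3), and $\theta(\mu^\sigma(m))=\theta(\nu(m))<\theta^\star(m)$ elsewhere. This is the stated formula. Since $\theta^\star$ is weakly increasing, type $e$ cannot obtain an index above $\theta^\star(e)$, and by (S2) she obtains $\theta^\star(e)$. The truth is optimal for her exactly when $e\in M^\star$. So $\sigma$ and $\mu^\sigma$ give a truth-leaning equilibrium.

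Conversely, in a truth-leaning equilibrium, $\sigma(e|e)<1$ implies that $e$ is suboptimal for type $e$, and hence off path. The equilibrium is therefore a face-value equilibrium, and any such $e$ has $\theta(\nu(e))<\theta^\star(e)$. This gives (S1), and Step 2 gives (S2) and (S3). \qed

\subsection{Proof of Theorem \ref{t:main}}

(b) Let $(\sigma^n,\rho^n,\mu^n)\to(\sigma,\rho,\mu)$ be truth-leaning equilibria along a vanishing sequence of monotone disturbances. By Lemma \ref{l:tl}, $\sigma\in\Sigma^\star$. Proposition \ref{p:basic} gives $\mu=\mu^\sigma$ and receiver optimality. By Lemma \ref{l:tl} again, $\theta(\mu^n(m))=\theta(\mu(m))$ for all $n$ and $m$. So equal indices give equal lotteries under each $\rho^n$, and hence under $\rho$.

Conversely, the conditions in (b) allow us to choose $\pi_t\in\Delta(\Phi(t))$ with $\rho(\cdot|m)=\pi_{\theta(\mu(m))}$ for all $m$. Take $\eta^n$ from Lemma \ref{l:dist} and put $\rho^n(\cdot|m)=\rho_{\eta^n}(\mu(m))$. By Lemma \ref{l:tl}, $(\sigma,\rho^n,\mu)$ is truth-leaning in $\G(\eta^n)$, and $\rho^n\to\rho$.

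(a) Take $\sigma\in\Sigma^\star$ and $\mu=\mu^\sigma$, and let the receiver choose $\min\phi(\mu(m))$. This triple satisfies (b), and it is a PBE by Proposition \ref{p:basic}. Its outcome is $\gamma^\star$.

(c) For $\gamma:E\to A^\circ$, let
\[
W(\gamma)=\sum_ep(e)u_R(\gamma(e),\nu(e))=u_R(b_1,\nu(E))+\sum_{j<J}c_j\,\ell_{t_j}[\{\gamma>b_j\}].
\]
In an equilibrium as in (b), all types making a given disclosure have the same $\gamma^\star(e)$, and this action is optimal after that disclosure. So the receiver gets $W(\gamma^\star)$. For any upper set $U$ and any $t$, (\ref{e:UL}) gives
\[
\ell_t[U]-\ell_t[\{\theta^\star>t\}]=\ell_t[U\cap\{\theta^\star\le t\}]-\ell_t[\{\theta^\star>t\}\setminus U]\le0.
\]
Since $\{\gamma^\star>b_j\}=\{\theta^\star>t_j\}$, the function $\gamma^\star$ maximizes $W$ among weakly increasing functions. These functions are exactly the outcomes of deterministic mechanisms with actions in $A^\circ$.

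Now take any PBE. Let $v(e)=\max_{m\precsim e}\bar\rho(m)$, and let $\gamma(e)$ be the largest element of $A^\circ$ not exceeding $v(e)$. Then $\gamma$ is weakly increasing. All types who disclose $m$ have $v(e)=\bar\rho(m)$. Their common action $\gamma(e)$ lies in $\phi(\mu(m))$, because that set consists of consecutive elements of $A^\circ$. So the receiver gets $W(\gamma)\le W(\gamma^\star)$.

(d) Take a purifiable truthful equilibrium, and define $v$ as above. We have $v\ge b_1$. If the bound fails, then for some $j<J$ the set
\[
S=\{v<b_{j+1}\}\cap\{\theta^\star>t_j\}
\]
is nonempty. Since $\{v<b_{j+1}\}$ is a lower set, (\ref{e:UL}) gives $\ell_{t_j}[S]>0$.

On the other hand, each $m\in S$ has $\bar\rho(m)<b_{j+1}$, so $\theta(\mu(m))\le t_j$. A type $e$ who discloses $m\in S$ has $v(e)=\bar\rho(m)$ and $\theta^\star(e)\ge\theta^\star(m)$, so she belongs to $S$. Thus the mass that discloses within $S$ contributes at most zero to $\ell_{t_j}[S]$. A type $e\in S$ who discloses outside $S$ has $\nu(e)=\mu(e)$ by Proposition \ref{p:basic}, so she also contributes at most zero. This contradicts $\ell_{t_j}[S]>0$. The equilibrium in (a) attains the bound. \qed

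\subsection{Proof of Theorem \ref{t:robust}}

\emph{Step 1: in a regular game, $\gamma^\star$ is robust.} Call $C_j=\{e:\gamma^\star(e)=b_j\}$ a cell. By regularity,
\begin{equation}\label{e:reg}
t_{j-1}<\theta^\star(e)<t_j\qquad\text{for all }e\in C_j.
\end{equation}
Let $\delta=\frac13\min_k(a_{k+1}-a_k)$. For a receiver strategy $\rho$, define
\begin{gather*}
v_\rho(e)=\max\{\bar\rho(m):m\precsim e,\ \gamma^\star(m)=\gamma^\star(e)\},\\
D(\rho)=\max_e|v_\rho(e)-\gamma^\star(e)|,\qquad s(\rho)=\frac{\delta}{\max\{\delta,D(\rho)\}}\in(0,1].
\end{gather*}
Let $T\rho$ play $\rho(\cdot|m)$ with probability $s(\rho)$ and the action $\gamma^\star(m)$ otherwise. The map $T$ is continuous, and $T\rho=\rho$ if $D(\rho)\le\delta$.

We claim that every $T$-equilibrium of the undisturbed game $\G(\delta_0,\delta_0)$ has $D(\rho)=0$ and outcome $\gamma^\star$. Against $T\rho$, the best disclosure of type $e$ within her own cell pays
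\[
\gamma^\star(e)+s(\rho)\big(v_\rho(e)-\gamma^\star(e)\big)\ge\gamma^\star(e)-\delta.
\]
A feasible disclosure $m$ in another cell has $\gamma^\star(m)\le\gamma^\star(e)-3\delta$. Since $\bar\rho(m)\le v_\rho(m)$, it pays at most $\gamma^\star(m)+\delta\le\gamma^\star(e)-2\delta$. So type $e$ discloses only within her cell. As $s(\rho)>0$, each disclosure $m$ that she uses has $\bar\rho(m)=v_\rho(e)$.

Suppose $S=\{e\in C_j:v_\rho(e)>b_j\}$ is nonempty. The disclosures used by types in $S$ are used by no other type. Each has $\bar\rho(m)>b_j$, so receiver optimality gives $j<J$ and $\theta(\mu(m))\ge t_j$. By Bayes' rule, $\theta(\nu(S))\ge t_j$. But $v_\rho$ is weakly increasing on $C_j$, so $S$ is the intersection of $C_j$ with an upper set. Since $C_j$ is a union of level sets of $\theta^\star$, (\ref{e:UL}) and (\ref{e:reg}) give $\theta(\nu(S))<t_j$, a contradiction. Likewise, $S'=\{e\in C_j:v_\rho(e)<b_j\}$ is the intersection of $C_j$ with a lower set. If it were nonempty, Bayes' rule would give $\theta(\nu(S'))\le t_{j-1}$, while (\ref{e:UL}) and (\ref{e:reg}) give $\theta(\nu(S'))>t_{j-1}$. Hence $D(\rho)=0$.

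After a disclosure used by a type in $C_j$, the receiver therefore plays a lottery with mean $b_j$ on some set $\Phi(t)$. Since $t_{j-1}<t_j$, no such set contains actions both below and above $b_j$. So he plays $b_j$ for sure, and the claim follows.

Now let $\kappa^n$ and $\eta^n$ vanish. By Lemma \ref{a:fp}, each $\G(\kappa^n,\eta^n)$ has a $T$-equilibrium $(\sigma^n,\rho^n,\lambda^n)$, and all limit points of this sequence are $T$-equilibria of the undisturbed game. By the claim and compactness, $D(\rho^n)\to0$ and the outcomes converge to $\gamma^\star$. For large $n$ we have $T\rho^n=\rho^n$, so the $T$-equilibrium is a PBE. For the remaining $n$, take any PBE.

\emph{Step 2: uniqueness and necessity.} Do not assume regularity. Choose any $\pi_t\in\Delta(\Phi(t))$, take $\eta^n$ from Lemma \ref{l:dist}, and let $o_\pi$ be the outcome $e\mapsto\pi_{\theta^\star(e)}$. By Step 1 of Section \ref{a:tl}, in every face-value equilibrium of $\G(\eta^n)$, type $e$ induces only beliefs with index $\theta^\star(e)$. So the outcomes of all these equilibria are within $r_n$ of $o_\pi$, for some $r_n\to0$.

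By Lemma \ref{a:fv} and compactness, there is $\varepsilon_n<1/n$ such that all PBE outcomes of $\G(\kappa_{\varepsilon_n},\eta^n)$ are within $r_n+1/n$ of $o_\pi$. Add independent centered normal noise to every coordinate of both shocks. By Lemma \ref{a:fp}, we can choose its variance in $(0,1/n)$ so that all PBE outcomes are within $r_n+2/n$ of $o_\pi$. This gives vanishing sequences with smooth positive densities along which all PBE outcomes converge to $o_\pi$.

A robust outcome must therefore equal $o_\pi$ for every choice of $\pi$. If the game is not regular, two choices give different outcomes, so no outcome is robust. If it is regular, then $o_\pi=\gamma^\star$. Together with Step 1, this proves (a) and (b).

\emph{Step 3: part (c).} Let $r(n,\varepsilon)$ be the least distance from $\gamma^\star$ to a PBE outcome of $\G(\kappa_\varepsilon,\eta^n)$. Step 1 applies to every sequence $\varepsilon_n<1/n$, so $\sup_{\varepsilon<1/n}r(n,\varepsilon)\to0$. For each $n$, take a limit point, as $\varepsilon\to0$, of PBEs that attain $r(n,\varepsilon)$. By Lemma \ref{a:fv}, it is a face-value equilibrium of $\G(\eta^n)$, and its outcome is within this supremum of $\gamma^\star$. \qed

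\subsection{Proof of Theorem \ref{t:domain}}

Let $\mathcal D$ be the set of beliefs at which all actions have distinct payoffs. It is open and dense in $\Delta(\Omega)$. By continuity, some $\hat b_i$ is optimal at every belief.

\emph{(i) implies (ii).} First, $\hat d_{i+1}(\beta)>0$ implies $\hat d_i(\beta)>0$. Otherwise $\hat d_i(\beta)=0$, and moving $\beta$ slightly toward a belief at which $\hat b_i$ is uniquely optimal would violate (i). Given $\varepsilon>0$, compactness now lets us choose $\varepsilon_{I-1},\dots,\varepsilon_1\in(0,\varepsilon)$, in this order, so that
\[
\hat d_{i+1}(\beta)\ge\varepsilon_{i+1}\quad\Longrightarrow\quad\hat d_i(\beta)>\varepsilon_i.
\]
Define $u^\varepsilon$ by lowering the payoff of $\hat b_i$ by $\varepsilon_1+\dots+\varepsilon_{i-1}$, and that of every other action by $I\varepsilon$. For small $\varepsilon$, the actions that are optimal somewhere under $u^\varepsilon$ are exactly the $\hat b_i$. So $u^\varepsilon$ is ordered by Lemma \ref{l:index}(b). The proof of Theorem \ref{t:main}(a) gives a purifiable truthful equilibrium for $u^\varepsilon$ in which $\rho$ is pure. Take a limit point as $\varepsilon\to0$; its receiver strategy is pure. A disturbed game of $u^\varepsilon$ is a disturbed game of $u_R$ with the shock translated by $u^\varepsilon-u_R$, and this translation tends to zero. By a diagonal argument, the limit point is a purifiable truthful equilibrium for $u_R$.

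\emph{(ii) implies (iii).} This follows from Proposition \ref{p:basic}.

\emph{(iii) implies (i).} Let $\beta,\beta',\beta''\in\mathcal D$, with $\beta$ strictly between $\beta'$ and $\beta''$. Let $a,a',a''$ be their optimal actions, labeled so that $a''\le a'$. We first show that $a''\le a\le a'$. The set of beliefs at which a given action is optimal is convex, so this is clear if $a'=a''$. Two cases remain to be excluded.

Suppose $a<a''<a'$. Take two types $e',e''$ with posteriors $\beta',\beta''$ and average posterior $\beta$, where $e''$ can disclose $e'$ but not conversely. In a PBE as in (iii), disclosure $e''$ earns $a''$. Let $c$ be the action after $e'$. If $c>a''$, the types pool and $c=a<a''$. If $c<a''$, they separate and $c=a'>a''$. If $c=a''$, then $a''$ is optimal at $\beta''$ and at $\mu(e')\in[\beta',\beta]$, hence at $\beta$. Each case is contradictory.

Suppose $a''<a'<a$. Take three types $e,e',e''$ with posteriors $\beta,\beta',\beta''$. Type $e''$ can make any disclosure, and the other two can only be truthful. Make $p(e)/p(e'')$ so small that $a''$ is uniquely optimal at $\nu(\{e,e''\})$. Make $p(e'')/p(e')$ so small that $a'$ is uniquely optimal after $e'$, whatever $e''$ does. In a PBE as in (iii), disclosures $e'$ and $e''$ earn $a'$ and $a''$. Let $c$ be the action after $e$. If $c>a'$, type $e''$ discloses $e$ and $c=a''<a'$. If $c<a'$, she never does and $c=a>a'$. If $c=a'$, then $a'$ is optimal at $\beta'$ and at $\mu(e)\in[\beta,\beta'']$, hence at $\beta$. Again each case is contradictory.

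For $i<I$, let $H_i$ be the closure of the set of beliefs in $\mathcal D$ whose optimal action exceeds $\hat b_i$, and let $L_i$ be the closure of the rest of $\mathcal D$. A segment with endpoints in $\mathcal D$ lies in $\mathcal D$ except at finitely many points. By what we have just shown, $H_i$ and $L_i$ are therefore convex. They cover the simplex, and their interiors in it are nonempty and disjoint. So there is a linear function $g_i$ with $H_i=\{g_i\ge0\}$ and $L_i=\{g_i\le0\}$, whose zero set meets the interior of the simplex.

The sets $H_i$ are strictly nested, so the hyperplanes $\{g_i=0\}$ do not meet one another in the interior of the simplex. Near an interior point of $\{g_i=0\}$, the optimal action on $\mathcal D$ is thus $\hat b_{i+1}$ where $g_i>0$ and $\hat b_i$ where $g_i<0$. Hence $\hat d_i$ vanishes at all such points and is a positive multiple of $g_i$. If $\hat d_{i+1}(\beta)>0$, then $\beta\in H_{i+1}\subset H_i$, and so $\hat d_i(\beta)\ge0$. \qed

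\begin{thebibliography}{99}

\bibitem[Diehl and Kuzmics(2021)]{dk}
Diehl, C. and C. Kuzmics (2021). The (non-)robustness of influential cheap talk equilibria when the sender's preferences are state independent. \emph{International Journal of Game Theory} 50, 911--925.

\bibitem[Gale(1957)]{gale}
Gale, D. (1957). A theorem on flows in networks. \emph{Pacific Journal of Mathematics} 7, 1073--1082.

\bibitem[Gieczewski and Titova(2026)]{gt}
Gieczewski, G. and M. Titova (2026). Coalition-proof disclosure. arXiv:2610.15087.

\bibitem[Glazer and Rubinstein(2006)]{gr}
Glazer, J. and A. Rubinstein (2006). A study in the pragmatics of persuasion: A game theoretical approach. \emph{Theoretical Economics} 1, 395--410.

\bibitem[Harsanyi(1973)]{harsanyi}
Harsanyi, J. C. (1973). Games with randomly disturbed payoffs: A new rationale for mixed-strategy equilibrium points. \emph{International Journal of Game Theory} 2, 1--23.

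\bibitem[Hart et~al.(2017)]{hkp}
Hart, S., I. Kremer and M. Perry (2017). Evidence games: Truth and commitment. \emph{American Economic Review} 107, 690--713.

\bibitem[Jiang(2019)]{jiang19}
Jiang, S. (2019). Disclosure games with large evidence spaces. arXiv:1910.13633.

\bibitem[Jiang(2022)]{jiang22}
Jiang, S. (2022). Equilibrium refinement in finite action evidence games. arXiv:2007.06403, version of September 2022 (first posted July 2020).

\bibitem[Kohlberg and Mertens(1986)]{km}
Kohlberg, E. and J.-F. Mertens (1986). On the strategic stability of equilibria. \emph{Econometrica} 54, 1003--1037.

\bibitem[Rappoport(2025)]{rappoport}
Rappoport, D. (2025). Evidence and skepticism in verifiable disclosure games. \emph{Theoretical Economics} 20.

\bibitem[Sher(2011)]{sher}
Sher, I. (2011). Credibility and determinism in a game of persuasion. \emph{Games and Economic Behavior} 71, 409--419.

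\end{thebibliography}

\end{document}
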